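# A sharp threshold for estimating the proportion of MCAR values at the parametric rate from Gaussian replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Missing peptide intensities mix values missing completely at random (MCAR) with left-censored values missing not at random (MNAR). Giai Gianetto *et al.* (2020) estimate the MCAR proportion from the most intense peptides. The variance of their first estimator diverges, and they stabilize it with a parametric model. We ask when the proportion can be estimated from $n$ peptides at the rate $n^{-1/2}$ without a parametric model for either abundances or censoring.

**Results:** We consider Gaussian replicates with a common variance, an unknown abundance distribution, and monotone detection curves that equal one above a known level, all with regular lower tails. Each sample has a *softness* between 0 (hard detection limit) and 1 (logistic tail). If the softnesses sum to more than an explicit threshold between $1/2$ and $2/3$, one estimator attains the rate $n^{-1/2}$ without knowing the curves, the variance or the abundance distribution. Below the threshold, and for abundance distributions with non-discrete support, no estimator attains this rate locally uniformly, even with known curves and variance. Near Gaussian abundances, a power of $n$ is lost.

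## 1 Introduction

In label-free proteomics, a value may be missing because the peptide was too faint or because the pipeline lost it by accident. The two cases call for different imputations, so Giai Gianetto *et al.* (2020) begin by estimating the proportion of MCAR values in each sample. They use high intensities, where censoring is absent but data are scarce. Their Proposition 3 shows that the asymptotic variance diverges there, which leads them to add a Weibull assumption. Is this difficulty a property of their estimator, or of the data?

We show that the answer depends on the *faintest* peptides. Their detection is summarized by one number per sample, and these numbers add up across replicates. The sum, compared with an explicit threshold, decides whether the parametric rate is attainable. One sample with a gradual detection limit suffices for all samples, whereas no number of samples with hard limits does.

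The closest general framework is the self-censoring model of Li *et al.* (2022), where the other outcomes act as shadow variables. They assume observation probabilities bounded away from zero, and obtain root-$n$ estimators under parametric working models. Li *et al.* (2021) treat mean functionals nonparametrically, with a fully observed shadow variable. Here detection probabilities may vanish, every replicate is incomplete, and empty rows are not recorded. Ma *et al.* (2024, 2026) study means under MCAR/MNAR mixtures. The second paper shows that, for Gaussian MCAR data with known variance, not knowing the two fractions lengthens confidence intervals from $n^{-1/2}$ to $(\log n)^{-1/2}$.

That parameters identified through extreme observations can have slow, tail-dependent rates is known in econometrics (Chamberlain, 1986; Andrews and Schafgans, 1998; Khan and Tamer, 2010). To our knowledge, the threshold below, its additivity over replicates, and its attainment with unknown detection curves are new.

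Sec. 2 gives the model. Sec. 3 constructs the estimator, Sec. 4 gives the converse, and Sec. 5 draws consequences for experimental design. Proofs are in the Supplementary Materials.

## 2 Notations and assumptions

### 2.1 Notations

A peptide has log-intensities $X_1,\dots,X_J$ in $J\ge2$ replicated samples. In sample $j$, its value is lost with probability $1-p_j\in(0,1)$, and is then MCAR. Otherwise it is detected with probability $s_j(X_j)$, and is MNAR if undetected. These draws are independent given the intensities. Let $O_j=1$ if the value is observed, and $O_j=0$ otherwise.

Peptides with no observed value are discarded. We write $P$ for the law before this filter and $Q$ for the law of a retained row. The data are $n$ independent rows from $Q$.

Let $D_j$ be the event that some sample other than $j$ is observed. Accidental loss in sample $j$ is independent of $D_j$. The MCAR proportion among the missing values of sample $j$ is therefore

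$$\pi_j=(1-p_j)\,\frac{Q(D_j)}{Q(O_j=0)}.\tag{1}$$

The ratio is estimated by frequencies, so the difficulty lies in $p_j$.

### 2.2 Assumptions

**Assumption 1** (Gaussian replicates). *$X_j=\mu+\sigma\varepsilon_j$, where $\sigma>0$, the abundance $\mu$ has distribution $G$, and the $\varepsilon_j$ are standard Gaussian, independent of each other and of $\mu$.*

**Assumption 2** (Left-censoring). *Each $s_j$ is nondecreasing and equals 1 on $[t,\infty)$, for a known $t$.*

**Assumption 3** (Regular lower tails). *The following limits exist in $[0,\infty]$:*

$$\frac1{\kappa_j^2}=\lim_{x\to\infty}\frac{-2\log s_j(-x)}{x^2},\qquad \frac1{\tau^2}=\lim_{x\to\infty}\frac{-2\log G([-x-1,-x])}{x^2}.$$

Define the *softness* $v_j$ of sample $j$, the total softness $V$ and the threshold $V^*$ by

$$v_j=\frac{1}{1+\sigma^2/\kappa_j^2},\qquad V=\sum_{j=1}^Jv_j,\qquad m=\frac1{J+\sigma^2/\tau^2},\qquad V^*=\frac1{2-m}.\tag{2}$$

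Since $0\le m\le1/J$, we have $1/2\le V^*\le2/3$.

Our statements are local minimax. Fix a reference model and a number $0<\eta<\min_j\min(p_j,1-p_j)$, which may be arbitrarily small. Let $\mathcal N$ be the set of models with the same $\sigma$ and $s_j$, and with

$$|dG'/dG-1|\le\eta,\qquad \max_j|p_j'-p_j|\le\eta.$$

In a supremum over $\mathcal N$, both the probability and $\pi_j$ refer to the varying model.

## 3 Estimating $\pi_j$ above the threshold

### 3.1 Two identities

Take $j=1$, and choose the origin so that $t=-1$. Let $\varphi$ be the $N(0,\sigma^2)$ density and $w_j=s_j\varphi$. Under $Q$, complete rows have sub-density

$$f(x)=e^{\ell(x_1+\dots+x_J)}\prod_jw_j(x_j),\qquad e^{\ell}=\frac{p_1\cdots p_J}{P(\text{retained})}M_J,\tag{3}$$

where

$$M_k(z)=\int e^{(z\mu-k\mu^2/2)/\sigma^2}\,dG(\mu).$$

Let $\mathcal A$ be the event that samples $2,\dots,J$ are all observed with values in $[-1,0]$. Then $p_1Q(\mathcal A)$ is the integral of $e^\ell\prod_j\varphi(x_j)$ over $\mathbb R\times[-1,0]^{J-1}$. Splitting according to the sign of $x_1$ gives

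$$p_1Q(\mathcal A)=Q(\mathcal A,\ O_1=1,\ X_1\ge0)+\sum_{r\ge1}N_r,\qquad N_r=\int_{I_r}Ae^{\ell},\tag{4}$$

with $I_r=[-r,-r+1)$ and $A=(\varphi1_{(-\infty,0)})*(\varphi1_{[-1,0]})^{*(J-1)}$.

It remains to estimate $\ell$ at low intensities, where the curves are unknown. For any positive function of the form $F(x,y)=w(x)\tilde w(y)e^{\ell(x+y)}$,

$$\log\frac{F(x,y)F(x+1,y+1)}{F(x+1,y)F(x,y+1)}=d(x+y),\qquad d(z):=\ell(z)-2\ell(z+1)+\ell(z+2).\tag{5}$$

This is the classical invariance of odds ratios under selection (see Chen, 2007). It lets us carry $\ell$ downwards one unit at a time, using the best populated region at each level.

### 3.2 The estimator

Histograms below are normalized by the size of the half-sample, so they estimate sub-densities.

**Algorithm 1**

1. Select the rows with $O_1=O_2=1$, $X_1+X_2\ge0$ and $|X_1-X_2|\le2$. On them, $X_1-X_2$ is $N(0,2\sigma^2)$ truncated to $[-2,2]$. Obtain $\hat\sigma$ by matching its second moment. Then split the rows into two halves.

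2. On the second half, take the complete rows with all $X_j\ge-1$. Their sum has sub-density $H=W_+e^\ell$, where $W_+=(\varphi1_{[-1,\infty)})^{*J}$. Form its histogram $\hat H$ on $[0,2)$, with bin width $1/\lceil n^{1/4}\rceil$. Set $\hat\ell=\log(\hat H/W_+)$ there, computing $W_+$ with $\hat\sigma$.

3. For $r=1,2,\dots$:
   - (a) Among the $a\in\mathbb Z^J$ with $\sum_ja_j=-r-2$, choose one whose cube $a+[-1,0)^J$ contains the most complete rows of the first half. Call this count $n_r$, and put $\bar a=a_2+\dots+a_J$.
   - (b) On the second half, take the complete rows with $X_l\ge a_l$ for all $l\ge2$. Form the histogram $\hat F_r$ of $(X_1,X_2+\dots+X_J)$ on $[a_1,a_1+2)\times[\bar a+1,\bar a+4)$, with square cells of side $h_r=1/\lceil n_r^{1/4}\rceil$.
   - (c) For $z\in I_r$, evaluate the left side of (5) with $F=\hat F_r$ and $y=z-x$. Average over $x\in[a_1,a_1+1)$ to get $\hat d(z)$. Set $\hat\ell(z)=2\hat\ell(z+1)-\hat\ell(z+2)+\hat d(z)$.
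   - (d) Set $\hat N_r=\int_{I_r}Ae^{\hat\ell}$, computing $A$ with $\hat\sigma$. Stop if $\hat N_r\le n^{-1/2}$.

4. Insert the computed $\hat N_r$ and the empirical frequencies into (4) and (1), to get $\hat\pi_1$. If any step is undefined, return 0.

The other samples are treated by relabelling. The only feature of the model that the algorithm needs to know is $t$.

**Theorem 1.** *Under Ass. 1–3, if $V>V^*$, then for every $j$,*

$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal N}\ \Pr\big(\sqrt n\,|\hat\pi_j-\pi_j|>L\big)=0.$$

*Proof.* See Supplementary Sec. S2.2.

## 4 Limits of estimation below the threshold

Algorithm 1 relies mainly on complete rows. The next result shows that no use of the other rows can lower the threshold.

**Theorem 2.** *Under Ass. 1–3, suppose that $V<V^*$. The infimum below is over all estimators, including those that know $\sigma$ and the curves.*

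*(a) If the support of $G$ has a finite accumulation point, then for every $j$ and $L>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\pi}\ \sup_{\mathcal N}\ \Pr\big(\sqrt n\,|\hat\pi-\pi_j|>L\big)\ge\tfrac12.$$

*(b) If $G$ is a nondegenerate Gaussian, there is $\gamma>0$ such that the same holds with $n^\gamma$ in place of $L$.*

*Proof.* See Supplementary Sec. S2.3.

The reason is that an unbiased equation for the common scale of the $p_j$ must balance a statistic of $k$ observed values against statistics of fewer values. Below the threshold, the conditional mean of the former decays too fast as $\mu\to-\infty$. A one-sided form of Hardy's uncertainty principle then rules out any such balance.

The loss is nonetheless bounded. The following estimate uses the tail-averaging idea of Andrews and Schafgans (1998).

**Proposition 1.** *Under Ass. 1–2, let $G$ be Gaussian with variance $\tau^2>0$, and put*

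$$\rho^2=\frac{\tau^4}{(\tau^2+\sigma^2)\,(\tau^2+\sigma^2/(J-1))}.$$

*An estimator tuned to the reference model has error $O_P(n^{-\rho^2/(1+\rho^2)+o(1)})$, uniformly over $\mathcal N$.*

*Proof.* See Supplementary Sec. S2.4.

## 5 Consequences for experimental design

The next corollary follows by substitution in (2).

**Corollary 1.** *Assume Ass. 1–3, and that the support of $G$ has a finite accumulation point. "Attainable" refers to the rate $n^{-1/2}$, uniformly over $\mathcal N$.*

1. *If one curve has an exponential lower tail, the rate is attainable for every sample, even if all other samples have hard limits.*
2. *If all samples have hard limits, it is not attainable for any $J$.*
3. *If all $\kappa_j$ equal $\kappa\in(0,\infty)$, it is attainable when*
$$\frac{\sigma^2}{\kappa^2}<2(J-1)+\frac{\sigma^2}{\sigma^2+J\tau^2},$$
*and not attainable under the reverse strict inequality.*

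For example, with Gaussian abundances and $\kappa=\sigma/3$, six replicates suffice and five do not.

Inverse probability weighting does not reach this threshold. On $\mathcal A$, the weight $O_1/s_1(X_1)$ has a second moment whose integrand is

$$\exp\{-(2-m-1/v_1+o(1))\,x_1^2/2\sigma^2\}\qquad(x_1\to-\infty).$$

That moment is infinite when $0<v_1<V^*$, even with $s_1$ known. Theorem 1 replaces the softness of one sample by the total softness.

Finally, let $D\subset D_j$ be a fixed event of positive probability, determined by the records of the other samples. For instance, $D$ may bound their largest observed intensity. A missing value in such a row is MCAR with probability $(1-p_j)/Q(O_j=0\mid D)$. This has the same form as (1), so both theorems also hold for these diagnostic probabilities.

## 6 Conclusion

For Gaussian replicates, the total softness of the detection limits decides whether the MCAR proportion can be estimated at the parametric rate. Above $V^*$, neither a Weibull model nor log-normal abundances are needed. Below $V^*$, arbitrarily small uncertainty about a non-discrete abundance distribution rules that rate out.

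The results are asymptotic, and Algorithm 1 has not been evaluated on data. The loss below the threshold can be small: for $\tau=2$, $\sigma=0.5$ and $J=3$, Proposition 1 already gives the exponent $0.477$. We have not determined the optimal exponent there, nor treated $V=V^*$ or peptide-specific variances.

# Supplementary Materials

## S1 Comments on the assumptions

Ass. 1 is a one-level version of the simulation model of Giai Gianetto *et al.* (2020), with $G$ left free. Ass. 2 formalizes their left-censoring assumption. Any upper bound on the censored range can serve as $t$.

Ass. 3 concerns lower tails only. A hard limit has $\kappa_j=0$. A probit tail, as in O'Brien *et al.* (2018), has $\kappa_j$ equal to its scale. A logistic tail, as in Li and Smyth (2023), has $\kappa_j=\infty$. Likewise, $\tau$ is the standard deviation of a Gaussian $G$. It is $0$ if the support is bounded below, and $\infty$ for densities with exponential or polynomial tails.

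## S2 Proofs

Positive constants $c,C$ may change from line to line. They depend only on the reference model and $\eta$.

### S2.1 A preliminary lemma

**Lemma 1.** *Let $1\le k\le J$ and $m_k=1/(k+\sigma^2/\tau^2)$, so that $m_k\ge m_J=m$. Then:*

1. *$ce^{-C|z|}\le M_k(z)\le e^{z^2/(2k\sigma^2)}$;*
2. *$\log M_k(z)=(m_k+o(1))z^2/2\sigma^2$ as $z\to-\infty$;*
3. *$|(\log M_k)'(z)|\le C(1+|z|)$ and $0\le(\log M_k)''(z)\le C(1+z^2)$.*

*Proof.* For part 1, restrict the integral to a bounded interval of positive mass for the lower bound, and maximize the integrand for the upper bound.

For part 2, positive $\mu$ contribute at most 1. Cut the negative axis into unit intervals. Ass. 3 gives the upper bound, because

$$\max_{x\ge0}\Big\{\frac{|z|x-kx^2/2}{\sigma^2}-\frac{x^2}{2\tau^2}\Big\}=\frac{m_kz^2}{2\sigma^2}.$$

If $\tau>0$, the unit interval at $\mu=-m_k|z|$ gives the lower bound. If $\tau=0$, apply the upper bound with arbitrarily small positive $\tau$, and use part 1.

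For part 3, $\log M_k$ is convex and $O(1+z^2)$, so its derivative is $O(1+|z|)$. Its second derivative is $\sigma^{-4}$ times the variance of $\mu$ under the tilted law defining $M_k(z)$. Write $E_z$ for expectation under this law, and put $u=1/(1+|z|)$. Then

$$E_z\cosh(u\mu/\sigma^2)=\frac{M_k(z+u)+M_k(z-u)}{2M_k(z)}\le C,$$

so $E_z\mu^2\le C(1+z^2)$. □

### S2.2 Proof of Theorem 1

Moving within $\mathcal N$ changes $\ell$ by a uniformly bounded function and preserves Lemma 1 with common constants. All estimates below are therefore uniform over $\mathcal N$.

**Size of the terms in (4).** Write $\|g\|_{\rm Lip}$ for the supremum of $|g|$ plus its Lipschitz constant. The kernel $A$ is Lipschitz, and positive on $(-\infty,0)$. For $z<-J$, it is a mixture of the functions $\varphi(z-y)$ with $y\in[1-J,0]$. Lemma 1 thus gives

$$\log N_r=-(1-m+o(1))\frac{r^2}{2\sigma^2},\qquad \|Ae^\ell\|_{{\rm Lip}(I_r)}\le e^{Cr}N_r.\tag{6}$$

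For $z<-J$, we have $A(z-1)/A(z)\le e^{(z+J)/\sigma^2}$. Convexity and Lemma 1 give $\ell(z-1)-\ell(z)=(m+o(1))|z|/\sigma^2$. Hence $N_{r+1}/N_r\to0$, and

$$\sum_{r>k}N_r\le CN_k\qquad(k\ge1).\tag{7}$$

**Data available at each level.** Let $q_r$ be the largest mass under $f$ of a cube in Step 3(a). Take $a_j=0$ when $v_j=0$, and $a_j=-v_jr/V+O(1)$ otherwise. When $v_j>0$, the function $w_j$ is positive everywhere, and $\log w_j(x)\sim-x^2/(2\sigma^2v_j)$ at $-\infty$. So every $q_r$ is positive, and

$$\log q_r\ge-\big(1/V-m+o(1)\big)\frac{r^2}{2\sigma^2}.$$

The hypothesis $V>V^*$ says exactly that we can choose $\beta$ with

$$1/V-m<\beta<2(1-m).$$

Here $\beta>0$, since $V\le J$. Put $\epsilon_r=n^{-1/2}e^{\beta r^2/4\sigma^2}$. For each fixed $C$, there is $C'$ with

$$e^{Cr}(nq_r)^{-1/2}\le C'\epsilon_r.\tag{8}$$

Let $r_n$ be the first $r$ with $N_r\le n^{-1/2}/2$. By (6), $r_n^2\sim\sigma^2\log n/(1-m)$. Consequently, for large $n$ and all $r\le r_n$, we have $\epsilon_r\le n^{-c}$ and $nq_r\ge n^c$.

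**The selected cubes.** With probability tending to one, every lattice cube of mass $q$ has first-half frequency within $q/4+(\log n)^2/n$ of $q$. For the at most $n^3$ cubes with $q\ge n^{-3}$, this follows from Bernstein's inequality. The probability that two rows share a lighter cube is at most $1/n$.

Condition from now on on such a first half. For $r\le r_n$, the selected cube has mass at least $q_r/2$, and $h_r\asymp(nq_r)^{-1/4}$.

Since $f(x)\le C\exp\{-\sum_j(x_j-\bar x)^2/2\sigma^2\}$ and $q_r\ge e^{-Cr^2}$, the selected corner satisfies $|a|\le Cr$. Monotonicity of the curves and Lemma 1 then give $f\ge e^{-Cr}q_r$ on $a+[0,4]^J$.

The sub-density estimated in Step 3(b) is $F_r(x,y)=w_1(x)\tilde w(y)e^{\ell(x+y)}$, where

$$\tilde w(y)=(y-\bar a)^{J-2}\int\prod_{l\ge2}w_l\big(a_l+(y-\bar a)\theta_l\big)\,d\theta.$$

The integral is over the simplex $\theta_l\ge0$, $\sum_l\theta_l=1$. For $J=2$, this reads $\tilde w=w_2$.

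On the sides of the rectangle, $w_1$ and $\tilde w$ lie between $e^{-Cr^2}$ and $C$. The functions $e^{Crx}w_1(x)$ and $e^{Cry}\tilde w(y)$ are nondecreasing there. Thus, with $\Lambda=Cr^2$ and TV denoting total variation, on the rectangle we have

$$F_r\ge e^{-Cr}q_r,\qquad |\ell'|,\ |\ell''|,\ {\rm TV}(\log w_1),\ {\rm TV}(\log\tilde w)\le\Lambda.\tag{9}$$

**Error at one level.** Let $e_r=\hat d-d$ on $I_r$, and $e_0=\log(\hat H/H)$ on $[0,2)$.

**Lemma 2.** *There is an event $\Omega$, of conditional probability tending to one, on which $\sup|e_r|\le n^{-c}$ for $0\le r\le r_n$. Moreover, for every deterministic Lipschitz $g$,*

$$E\Big[1_\Omega\int e_r^2\Big]\le C\epsilon_r,\qquad E\Big[1_\Omega\Big|\int ge_r\Big|\Big]\le C\epsilon_r\|g\|_{\rm Lip}.$$

*The integrals are over $I_r$, or over either of $[0,1)$ and $[1,2)$ when $r=0$.*

*Proof.* Fix $r\ge1$ and write $h=h_r$. Let $P_{ik}$ be the mass of cell $(i,k)$, and write its empirical frequency as $P_{ik}(1+\xi_{ik})$. By (8) and (9),

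$$E\xi_{ik}^2\le\frac{C}{nP_{ik}}\le C\epsilon_r,\qquad \Lambda^2h^2\le C\epsilon_r.\tag{10}$$

There are at most $Cr_n\sqrt n$ cells over all levels. Bernstein's inequality therefore gives an event $\Omega$, of probability tending to one, on which all $|\xi_{ik}|\le n^{-c}$.

Within a cell, let $U$ and $\tilde U$ be independent, with densities proportional to $w_1$ and $\tilde w$ on its two sides. Put $\omega(x,y)=\log Ee^{\ell(U+\tilde U)}-\ell(x+y)$. For some step functions $u$ and $\tilde u$,

$$\log\hat F_r(x,y)=u(x)+\tilde u(y)+\ell(x+y)+\omega(x,y)+\log(1+\xi).$$

The step functions cancel in (5), and $|\omega|\le2\Lambda h$. With (10), this proves the supremum bound and the bound on $\int e_r^2$.

Next, $\int ge_r$ is a signed sum of four integrals $\iint\chi\,\{\omega+\log(1+\xi)\}$. Each $\chi$ is a translate of $g(x+y)$ restricted to a parallelogram. Normalize $\|g\|_{\rm Lip}=1$.

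The variable $\iint\chi\xi$ is centred. Its variance is at most

$$\frac Cn\sum_{i,k}\frac{h^4}{P_{ik}}\le\frac{e^{Cr}}{nq_r}\le C\epsilon_r^2.$$

On $\Omega$, we have $|\log(1+\xi)-\xi|\le\xi^2$, which contributes $C\epsilon_r$ by (10).

For the term in $\omega$, let $o_i$ and $\tilde o_k$ be the oscillations of $\log w_1$ and $\log\tilde w$ on the sides of the cell. The means of $U$ and $\tilde U$ are within $ho_i$ and $h\tilde o_k$ of the midpoints. Also,

$$\log Ee^{\ell(U+\tilde U)}=E\ell(U+\tilde U)+O(\Lambda^2h^2).$$

By Taylor's formula, the cell average of $\omega$ is $O(\Lambda^2h^2+\Lambda h(o_i+\tilde o_k))$. Both $\sum_io_i$ and $\sum_k\tilde o_k$ are at most $\Lambda$, and $\chi$ varies by $O(h)$ on a cell inside the parallelogram. These cells thus contribute $O(\Lambda^2h^2)$ in total. Cells meeting the boundary have total area $O(h)$ and contribute $O(\Lambda h^2)$. By (10), both contributions are $O(\epsilon_r)$.

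For $r=0$, $H$ is positive on $[0,2]$ and $\log H$ has two bounded derivatives. The same argument applies in one dimension, with $\log H$ in place of $\ell$ and no factor $w$. We include its bins in $\Omega$. □

**Summing the errors.** First run Steps 2 and 3 up to level $r_n$, with the true $\sigma$ and without stopping. The error $\Delta=\hat\ell-\ell$ solves a linear recursion. For $\theta\in[0,1)$,

$$\Delta(\theta-r)=(r+1)e_0(\theta)-re_0(\theta+1)+\sum_{k=1}^r(r-k+1)\,e_k(\theta-k).$$

On $\Omega$, therefore, $\sup|\Delta|\le Cr_n^2n^{-c}\to0$, and $|e^\Delta-1-\Delta|\le\Delta^2$. Since $\epsilon_k$ increases with $k$, Lemma 2 and (6) give

$$E\Big[1_\Omega\sum_{r\le r_n}|\hat N_r-N_r|\Big]\le C\sum_{r\ge1}r^4e^{Cr}N_r\epsilon_r\le Cn^{-1/2}.$$

The series converges because $\beta<2(1-m)$.

Step 1 is a moment estimator in a one-parameter exponential family, computed on a positive fraction of the rows. Hence $\hat\sigma-\sigma=O_P(n^{-1/2})$. Using $\hat\sigma$ in $A$ and $W_+$ multiplies $\hat N_r$ by $\exp\{O(r^2|\hat\sigma-\sigma|)\}$. This adds a total error of order $O_P(n^{-1/2})$.

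We have also shown that $\max_{r\le r_n}|\hat N_r/N_r-1|\to0$ in probability. With probability tending to one, the algorithm thus stops at some $\hat r\le r_n$ with $N_{\hat r}\le2n^{-1/2}$. By (7), the omitted terms sum to $O(n^{-1/2})$.

The remaining quantities in (4) and (1) are frequencies, and the denominators are bounded away from zero. This proves Theorem 1. □

### S2.3 Proof of Theorem 2

Rescale so that $\sigma=1$; Lemma 1 carries over. The reduction to a dual problem follows familiar ideas of van der Vaart (1991), Donoho and Liu (1991) and Bonhomme (2012). Its quantitative form is related to the generalized Fisher information of Escanciano (2016).

**Two nearby models.** For nonempty $T\subset\{1,\dots,J\}$, let $k=|T|$, let $E_T$ be the event that all samples in $T$ are observed, and put $Z_T=\sum_{j\in T}X_j$. Let $p_T=\prod_{j\in T}p_j$, and let $W_T$ be the convolution of the $w_j$ over $j\in T$.

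Under $P$ and on $E_T$, the vector $X_T$ and its sum have sub-densities

$$f_T(x)=p_TM_k\Big(\sum_{j\in T}x_j\Big)\prod_{j\in T}w_j(x_j),\qquad \nu_T=p_TW_TM_k.$$

Let $\mathcal H=\bigoplus_TL^2(\nu_T)$. For bounded $\psi$, define $K\psi$ and $\zeta$ in $\mathcal H$ by

$$(K\psi)_T(z)=E[\psi(\mu)\mid Z_T=z],\qquad \zeta_T=|T|.$$

Write $d_H$ for the $L^2$ distance between square roots of densities.

**Lemma 3.** *Let $\delta>0$ be small and $\|\delta\psi\|_\infty\le\eta/3$. The model with $dG'\propto(1+\delta\psi)\,dG$ and $p_j'=e^{-\delta}p_j$ lies in $\mathcal N$, and*

$$d_H(Q,Q')\le C\delta\big(\|K\psi-\zeta\|+\delta\big),\qquad |\pi_j'-\pi_j|\ge c\delta-Cd_H(Q,Q').$$

*Proof.* Membership in $\mathcal N$ is immediate. Since $Q'$ does not depend on the normalization of $G'$, we compute with the measure $(1+\delta\psi)G$. Then

$$\frac{f_T'}{f_T}=e^{-k\delta}\{1+\delta(K\psi)_T\}=1+\delta e^{-k\delta}\{(K\psi)_T-k\}+O(\delta^2).$$

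By inclusion–exclusion, the sub-density of observing exactly $T$ is

$$g_T=\sum_{U\supset T}(-1)^{|U\setminus T|}\int f_U\,dx_{U\setminus T}.$$

Accidental losses give $g_T\ge f_T\prod_{j\notin T}(1-p_j)$. Also, $\int f_U\,dx_{U\setminus T}\le f_T$. By Cauchy–Schwarz,

$$\sum_T\int\frac{(g_T'-g_T)^2}{g_T}\le C\sum_U\int\frac{(f_U'-f_U)^2}{f_U}\le C\delta^2\big(\|K\psi-\zeta\|+\delta\big)^2.$$

The left side dominates the squared Hellinger distance between the two unnormalized measures. Normalizing them multiplies that distance by at most $2/\sqrt{P(\text{retained})}$. The last assertion follows from (1). □

We must therefore approximate $\zeta$ by elements $K\psi$.

**The dual problem.** For $b\in\mathcal H$ with $\|b\|\le1$, set

$$B_k(\mu)=\sum_{|T|=k}E[1_{E_T}b_T(Z_T)\mid\mu],\qquad S_k=B_1+\dots+B_k.$$

Jensen's inequality gives $\|S_k\|_{L^2(G)}\le C$. By sufficiency of $Z_T$,

$$\langle b,K\psi\rangle=\int\psi S_J\,dG,\qquad \langle b,\zeta\rangle=\int\Big(JS_J-\sum_{k<J}S_k\Big)dG.\tag{11}$$

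**Lemma 4.** *If $V<V^*$, the $B_k$ are entire, and there is $\alpha>0$ such that, uniformly in $b$,*

$$|B_k(x+iy)|\le Ce^{Cx^2+ky^2/2},\qquad |B_k(x)|\le Ce^{-(k-1)x^2/2-\alpha x^2}\quad(x\le0).$$

*Proof.* The term indexed by $T$ equals $p_Te^{-k\mu^2/2}\int b_T(z)W_T(z)e^{z\mu}dz$. At $\mu=x+iy$, Cauchy–Schwarz bounds its modulus by

$$e^{-k(x^2-y^2)/2}\Big(\int\frac{W_T(z)}{M_k(z)}\,e^{2zx}\,dz\Big)^{1/2}.\tag{12}$$

Now $W_T\le\varphi^{*k}$ and $M_k\ge ce^{-C|z|}$. This proves analyticity and the first bound.

Choose $V'\in(V,V^*)$. By Ass. 3, for $\lambda\ge0$,

$$\int W_T(z)e^{-\lambda z}dz=\prod_{j\in T}\int w_j(x)e^{-\lambda x}dx\le Ce^{V'\lambda^2/2}.$$

Hence $\int_{-\infty}^zW_T\le Ce^{-z^2/2V'}$ for $z\le0$.

Choose $\beta'$ with $2<\beta'<1/V'+m$. By Lemma 1, $\int_{z-1}^zW_T/M_k\le Ce^{-\beta'z^2/2}$ for $z\le0$. For $x\le0$, the integral in (12) is then at most $Ce^{2x^2/\beta'+C|x|}$. Any $0<\alpha<1/2-1/\beta'$ gives the second bound. □

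**An uncertainty inequality.** The next lemma is a quantitative, one-sided form of the Phragmén–Lindelöf argument behind the theorem of Hardy (1933). For one-sided uncertainty principles, see also Nazarov (1993).

**Lemma 5.** *Given $C_0,\alpha>0$, there is $\varrho>0$ with the following property. Let $R>0$, and let $F$ be entire with*

- *$|F(z)|\le e^{C_0|z|^2}$ on $\mathbb C$;*
- *$|F|\le1$ on the imaginary axis;*
- *$|F(x)|\le e^{-\alpha x^2}$ on $[-R,0]$.*

*Then $|F(z)|\le e^{-\varrho^2R^2}$ for $|z|\le\varrho R/2$.*

*Proof.* The function $u(z)=R^{-2}\log|F(-Rz)|$ is subharmonic. On the unit quarter-disc in the first quadrant, consider the harmonic function

$$u_0(z)=\frac{2\alpha}\pi\,{\rm Im}\{z^2(\log z-i\pi/2)\}.$$

It equals $-\alpha x^2$ on the real radius and $0$ on the imaginary radius. Its modulus is at most $\alpha$ on the arc. Thus $u-u_0\le0$ on both radii, and $u-u_0\le C_0+\alpha$ on the arc.

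The harmonic measure of the arc is $\frac2\pi\arg\frac{1+z^2}{1-z^2}$, which is at most $2|z|^2$ when $|z|\le1/2$. For $\varrho\le1/2$ and $\pi/6\le\theta\le\pi/3$, we obtain

$$u(\varrho e^{i\theta})\le\varrho^2\Big(\frac\alpha\pi\log\varrho+3\alpha+2C_0\Big).$$

These angles cover one twelfth of the circle $|z|=\varrho$, and $u\le C_0\varrho^2$ on the whole circle. The Poisson kernel is at least $1/3$ for $|z|\le\varrho/2$. For such $z$ and small enough $\varrho$,

$$u(z)\le C_0\varrho^2+\frac{\varrho^2}{36}\Big(\frac\alpha\pi\log\varrho+3\alpha+C_0\Big)\le-\varrho^2.\qquad\square$$

**Descent over the number of observed values.** Call $S_k$ *small at scale $R$* if $|S_k|\le Ce^{-cR^2}$ on $[-cR,cR]$, with constants independent of $b$ and $R$. We claim that

$$S_J\text{ small at scale }R\quad\Longrightarrow\quad\text{every }S_k\text{ small at scale }R.\tag{13}$$

Suppose that $S_k$ is small, with $k\ge2$, and put $F(z)=e^{(k-1)z^2/2}S_{k-1}(z)$. By Lemma 4, $|F(z)|\le Ce^{C|z|^2}$, and $F$ is bounded on the imaginary axis.

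Since $S_{k-1}=S_k-B_k$, Lemma 4 also gives $|F(x)|\le Ce^{-\alpha x^2}$ on $[-c'R,0]$, for small enough $c'$. Lemma 5, applied to $F/C$, shows that $S_{k-1}$ is small. Induction proves (13).

**Part (a).** Let $b$ be orthogonal to the range of $K$, with $\|b\|\le1$. By (11), $S_J$ vanishes $G$-almost everywhere. It therefore vanishes on the support of $G$, and hence identically.

Letting $R\to\infty$ in (13), all $S_k$ vanish. Thus $\langle b,\zeta\rangle=0$, and $\zeta$ lies in the closure of the range of $K$.

Le Cam's two-point inequality states that any estimator errs by at least $|\pi_j'-\pi_j|/2$, under one of the two models, with probability at least $\{1-\sqrt n\,d_H(Q,Q')\}/2$. Given $L$, apply Lemma 3 with $\delta=C_L/\sqrt n$, for $C_L$ large, and a fixed bounded $\psi$ with $\|K\psi-\zeta\|\le\epsilon$. For small $\epsilon$ and large $n$, the separation exceeds $2L/\sqrt n$. Also, $\sqrt n\,d_H\le CC_L(\epsilon+o(1))$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (a).

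**Part (b).** Let $G$ be Gaussian, $\|b\|\le1$ and $\epsilon=\|S_J\|_{L^1(G)}$. We first show that, for some $\theta\in(0,1)$,

$$|\langle b,\zeta\rangle|\le C\epsilon^\theta.\tag{14}$$

Only $0<\epsilon<1/2$ needs proof. Put $R^2=\log(1/\epsilon)$ and $I=[-cR,cR]$, with $c$ small.

The density of $G$ is bounded below by a constant times $e^{-Cx^2}$, so $\int_I|S_J|\le C\epsilon^{1/2}$. Lemma 4 and Cauchy's estimate give $|S_J'|\le C\epsilon^{-1/4}$ on $I$. Hence

$$\sup_IS_J^2\le\Big(\frac1{|I|}\int_I|S_J|\Big)^2+2\int_I|S_JS_J'|\le C\epsilon^{1/4}.$$

So $S_J$ is small at scale $R$, and by (13) so is every $S_k$. Therefore

$$\int|S_k|\,dG\le Ce^{-cR^2}+\|S_k\|_{L^2(G)}\,G(|\mu|>cR)^{1/2}\le C\epsilon^\theta.$$

With (11), this proves (14).

The distance to a convex set is given by its support function. For $B\ge1$, (11) and (14) thus yield

$$\inf_{\|\psi\|_\infty\le B}\|K\psi-\zeta\|=\sup_{\|b\|\le1}\big\{\langle b,\zeta\rangle-B\|S_J\|_{L^1(G)}\big\}\le\sup_{\epsilon\ge0}\,(C\epsilon^\theta-B\epsilon)\le CB^{-\theta}.$$

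Take $\delta=n^{-1/(2+\theta)}$ and $B=\eta/(3\delta)$. Lemma 3 gives $\sqrt n\,d_H\le C\sqrt n\,\delta^{1+\theta}\to0$, while $|\pi_j'-\pi_j|\ge c\delta$. Le Cam's inequality proves (b) for every $0<\gamma<\frac12-\frac1{2+\theta}$. □

### S2.4 Proof of Proposition 1

Let $Y$ be the mean of the samples other than $j$, standardized under the reference model. Its correlation with $X_j$ is $\rho$. Consider the rows in which all these samples are observed and $Y\ge u$. Estimate $1-p_j$ by the frequency of $O_j=0$ among them.

The residuals about a Gaussian sample mean are independent of that mean. By Ass. 2, the selected rows thus have probability $e^{-u^2/2+O(u)}$. The sampling error is $O_P(n^{-1/2}e^{u^2/4+O(u)})$.

Given the other samples, the law of $X_j$ depends only on $Y$. The bias is therefore at most

$$\sup_{y\ge u}P(X_j<t\mid Y=y)\le\exp\Big\{-\frac{\rho^2u^2}{2(1-\rho^2)}+O(u)\Big\}.$$

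Within $\mathcal N$, both bounds change by bounded factors. Take $u^2=2\,\frac{1-\rho^2}{1+\rho^2}\log n$ and apply (1). □
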